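\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amssymb,amsmath}\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\newenvironment{prf}{\paragraph{Proof.}}{\hfill$\square$\medskip}

\newcommand\K{\mathbf{K}}\newcommand\D{\mathbf{D}}\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}\newcommand\bb{\mathbf{bb}}\newcommand\tb{\mathbf{t}}
\newcommand\ch{\mathcal{H}}
\newcommand\N{\mathbb{N}}\newcommand\R{\mathbb{R}}\newcommand\Z{\mathbb{Z}}
\newcommand\dist{\mathrm{dist}}
\newcommand\floor[1]{\lfloor#1\rfloor}\newcommand\ceil[1]{\lceil#1\rceil}

\begin{document}
\title{\vspace*{-3pc} Outliers, Smoothness, and the Busy Beaver Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every $C^{1+\alpha}$ local diffeomorphism of the torus, computable or not, produces outliers. From Lebesgue almost every aperiodic starting state, the randomness deficiency at time $i$ is about $\log i$ or more, infinitely often. No bound on information with the halting sequence is assumed, so the Independence Postulate is not needed for these systems. The rate is optimal for volume preserving maps and deficiency relative to volume. In dimension at least two we determine how much smoothness is required. Up to computable rescaling, a modulus of continuity for the derivative guarantees outliers in volume preserving diffeomorphisms exactly when it is dominated by the busy beaver function.
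\end{abstract}

\section{Introduction}

The randomness deficiency $\D(x|\mu)$ scores how strongly an observation $x$ refutes a computable model $\mu$. Observations with high scores are called outliers. Those scoring above $n$ have $\mu$-measure at most $2^{-n}$, yet they are hard to avoid. Epstein proved that computable sampling methods produce them \cite{Ep21,Ep22a}, and carried this over to dynamics \cite{Ep22a,Ep22b,Ep23a}. The main theorem of \cite{Ep22b} concerns almost surely aperiodic systems on the Cantor space. Almost surely, at least $2^n$ of the first $2^m$ states have deficiency above $m-n-O(\log m)$. The hypothesis is that the system has finite mutual information with the halting sequence $\ch$.

A physical law need not be computable, and a single real parameter can encode all of $\ch$. To account for outliers in nature, \cite{Ep22b,Ep23b} therefore appeal to Levin's Independence Postulate \cite{Le84,Le13}, an unprovable principle which excludes such information from the physical world. Some hypothesis is necessary, because with $\ch$ one can compute infinitely many distinct points of bounded deficiency (see \cite{BW}). In this paper we show that the hypothesis can be one that classical mechanics already makes: the law of motion is smooth.

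Let $X=\R^d/\Z^d$ be the torus, with Lebesgue measure $\lambda$. For a map $\delta:X\to X$ and a starting state $x$, let $x_i=\delta^i(x)$. The state $x$ is \emph{aperiodic} if the $x_i$ are all distinct. An \emph{order} is a computable, nondecreasing, unbounded function $g:\N\to\N$.\\

\noindent\textbf{Theorem.} \textit{Let $\mu$ be a computable probability over $X$. Let $\delta:X\to X$ be any map, possibly uncomputable, whose derivative is H\"older continuous and everywhere invertible. For $\lambda$-a.e.\ aperiodic $x$ and every order $g$, there are infinitely many $i$ with $\D(x_i|\mu)>\log i-g(i)$.}\\

This is a case of Theorem \ref{thr:main}, which also permits singularities. Neither ergodicity nor an invariant measure is assumed. The order $g$ cannot be replaced by a constant: if $\delta$ preserves $\lambda$, then $\D(x_i|\lambda)-\log i\to-\infty$ almost surely. Nor can ``infinitely many'' be turned into a bound valid at all large times (Proposition \ref{prp:liouville}). Such a bound does hold when the orbit is sensitive to its starting state, as with a nonzero top Lyapunov exponent or a shear. In that case we obtain the full count of \cite{Ep22b}, with $2^n$ states of deficiency above $m-n-4\log m-O(1)$ among the first $2^m$ (Theorem \ref{thr:count}).

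The theorem is false for $C^1$ maps, and the point of failure can be located. A function $\Lambda$ is a \emph{modulus} for $\delta'$ if $\|x-y\|\le1/\Lambda(j)$ implies $\|\delta'(x)-\delta'(y)\|\le1/j$. Let $\bb(j)$ be the largest number of Kolmogorov complexity at most $j$. For a positive nondecreasing $u:\N\to\N$, let $\mathcal C_u$ be the class of $\lambda$-preserving $C^1$ diffeomorphisms of $X$ whose derivative has modulus $j\,u(f(j))$ for some computable nondecreasing $f$.\\

\noindent\textbf{Theorem.} \textit{Let $d\ge2$. If every computable $f$ has $u(f(j))\le\bb(j)$ for all large $j$, then for every $\delta\in\mathcal C_u$ and $\lambda$-a.e.\ aperiodic $x$, $\limsup_i\D(x_i|\lambda)/\log i=1$. Otherwise, for every $\epsilon>0$, some $\delta\in\mathcal C_u$ has a set of aperiodic states, of measure at least $1-\epsilon$, along whose orbits $\D(\cdot|\lambda)$ is bounded.}\\

Thus a volume preserving diffeomorphism may contain any amount of halting information. It can suppress outliers on a positive measure of aperiodic orbits only by being rough at busy beaver scales.

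The proof of the first theorem has two steps. Section \ref{sec:samp} builds a single randomness test that works against all smooth sampling methods at once, provided their outputs are not too close together. An orbit, however, can return uncomputably close to itself. Section \ref{sec:returns} shows that after such a return the orbit almost surely drifts along a long, nearly arithmetic progression, and this progression is a sample to which the test applies. The steps are combined in Section \ref{sec:dyn}. Section \ref{sec:rough} constructs the diffeomorphisms without outliers, and Section \ref{sec:ip} relates the threshold to the Independence Postulate.

The closest earlier results all restrict the information in the system. These are the sampling bound of \cite{Ep22a} for computable methods, the frequency bounds of \cite{Ep22a,Ep23a} for ergodic systems and computable flows, and the bounds of \cite{Ep22b,Ep23b} in terms of mutual information with $\ch$. The inverse busy beaver function of the separation of a sample already appears in \cite{Ep23b}. Our theorems do not formally contain these results, since we need a smooth structure and an absolutely continuous starting distribution.

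Several tools come from analysis. Our test uses periodic gaps, as in work on the Erd\H os similarity problem \cite{Fa84,Ei85}, whose almost everywhere and bi-Lipschitz versions are treated in \cite{Ko97,FLX24}. The near independence of lacunary functions is classical \cite{Kac59}. Lemma \ref{lmm:drift} is close to an estimate of Shub and Sullivan \cite{SS74}. The nested rotations of Section \ref{sec:rough} follow the pattern of \cite{AK70,BF76}, and Bowen's horseshoe \cite{Bo75} is an earlier invariant set of positive measure that depends on the gap between $C^1$ and $C^{1+\alpha}$.

\section{Conventions}

Logarithms are base 2. We use $\|\cdot\|$ for the maximum norm on $\R^d$, for the distance it induces on $X$, and for the corresponding operator norm, which is the largest absolute row sum. The closed ball is $B(x,r)$. The Jacobian matrix of $f$ is $f'$, and $I$ is the identity matrix. A map is $C^1$ on a closed ball if it is $C^1$ on a neighborhood of it. On nonmeasurable sets $\lambda$ denotes outer measure, for which the convergent half of the Borel--Cantelli lemma remains valid. Statements for $\lambda$-a.e.\ state also hold for every absolutely continuous starting distribution, computable or not.

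A box is a product of intervals with rational endpoints. A probability $\mu$ over $X$ is computable if the measures of finite unions of open boxes are uniformly lower semicomputable. The measures of finite unions of closed boxes are then uniformly upper semicomputable. A $\mu$-test is a lower semicomputable $t:X\to[0,\infty]$ with $\int t\,d\mu\le1$. There is a $\mu$-test $\tb_\mu$ that dominates every other up to a constant factor \cite{Ga05,HR09}, and $\D(x|\mu)=\log\tb_\mu(x)$. Since the constant 1 is a test, $\D(\cdot|\mu)$ is bounded below. On the Cantor space this definition agrees, up to a constant, with the one in \cite{Ep22b}.

Prefix free Kolmogorov complexity is $\K$, so $\sum_a2^{-\K(a)}\le1$ and $\K(j)\le2\log j+O(1)$. The busy beaver function is $\bb(j)=\max\{n:\K(n)\le j\}$, or 0 if there is no such $n$.

\begin{dff}
A nondecreasing $u:\N\to\N$ is moderate if for every computable $f:\N\to\N$, $u(f(j))\le\bb(j)$ for all large $j$.
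\end{dff}

\begin{lmm}\label{lmm:moderate}
Computable nondecreasing functions are moderate. If $u,v$ are moderate and $f,F$ are computable and nondecreasing, then $u\circ f$ and $F(u,v)$ are moderate. If $u$ is moderate, then $u(j)\le\bb(\floor{\log j})$ for all large $j$.
\end{lmm}
\begin{prf}
The first claim holds because a number computed from $j$ has complexity $O(\log j)$. The claim about $u\circ f$ is immediate. Let $e$ be computable. Applying the definition to $i\mapsto\max\{e(2i),e(2i+1)\}$ shows that $u(e(j))$ and $v(e(j))$ are at most $b=\bb(\floor{j/2})$ for large $j$. Since $\K(F(b,b))\le j/2+O(1)$, we have $F(b,b)\le\bb(j)$ for large $j$. For the last claim, apply the definition to $i\mapsto2^{i+1}$.
\end{prf}

\section{Uncomputable Sampling Methods}\label{sec:samp}

Let $Y$ be a torus of any dimension, with Lebesgue measure also denoted by $\lambda$. We consider sampling methods that draw a seed $x\in Y$ and output $f_1(x),\dots,f_M(x)$, where the $f_i$ are arbitrary maps from subsets of $Y$ to $X$. Let $a_i(x)$ be the largest absolute value of an entry in the first row of $f_i'(x)$.

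\begin{dff}
Let $L\ge\max\{M,4\}$ be an integer. A seed $x$ is $L$-regular for $f_1,\dots,f_M$ if for all $i$:
\begin{enumerate}
\item $f_i$ is $C^1$ on $B(x,1/L)$, with $\|f_i'(x)\|\le L$ and $a_i(x)\ge1/L$;
\item $\|f_i'(y)-f_i'(x)\|\le4^{-M}a_i(x)$ for all $y\in B(x,1/L)$;
\item $\|f_i(x)-f_l(x)\|\ge1/L$ for all $l\ne i$.
\end{enumerate}
\end{dff}

An $L$-regular seed remains regular when $L$ is increased. In the next theorem, the complexity of $L$ takes the place of the mutual information between the sampling method and $\ch$.

\begin{thr}\label{thr:samp}
For computable probability $\mu$ over $X$ there is $c\in\N$ such that the following holds for all $k,M\ge1$, $L\ge\max\{M,4\}$ and $f_1,\dots,f_M$. Outside a set of seeds of measure at most $2\exp(-M2^{-k-4})$, every $L$-regular seed $x$ has at least $M2^{-k-2}$ indices $i$ with
$$\D(f_i(x)|\mu)>k-\K(k,L)-c.$$
\end{thr}
\begin{prf}
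We first construct the test. Let $z_1,z_2,\dots$ list the finitely many points of the grid of mesh $1/(4L)$ in $X$, and let $U_\ell$ be the open ball of radius $1/(4L)$ about $z_\ell$. Let $\beta=2^{k+6}L^34^L$. For $0\le\theta<2^k$, let $J_\theta=(\theta2^{-k},(\theta+1)2^{-k})+\Z$ and
$$V_\theta=\bigcup_\ell\,\{y\in U_\ell:\beta^\ell y[1]\in J_\theta\},$$
where $y[1]$ is the first coordinate of $y$. So $V_\theta$ is a union of thin parallel slabs, with a very different spacing in each $U_\ell$. A point lies in the closures of at most $3^d$ sets $U_\ell$, and a real lies in the closures of at most two sets $J_\theta$. Hence $\sum_\theta\mu(\overline{V_\theta})\le2\cdot3^d$. By upper semicomputability, from $k$ and $L$ we can find a $\theta$ with $\mu(\overline{V_\theta})<3^{d+1}2^{-k}$. Let $V_{k,L}=V_\theta$. The function
$$3^{-d-1}\sum_{k,L}2^{k-\K(k,L)}\,1_{V_{k,L}}$$
is a $\mu$-test. So for some constant $c$, all $y\in V_{k,L}$ have $\D(y|\mu)>k-\K(k,L)-c$.

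Cut $Y$ into cubes of side $s=1/(32L^2)$, and let $Q$ be a cube containing an $L$-regular seed $z$. Put $p=2^{-k-2}$. It suffices to show that the seeds in $Q$ with fewer than $pM$ outputs in $V_{k,L}$ make up a fraction at most $2e^{-pM/4}$ of $Q$.

Let $z_{\ell(i)}$ be a grid point nearest to $f_i(z)$, so it is within $1/(8L)$ of $f_i(z)$. On $Q$ we have $\|f_i'\|\le2L$, so $f_i(Q)$ is within $1/(16L)$ of $f_i(z)$, and $f_i(Q)\subset U_{\ell(i)}$. The $\ell(i)$ are distinct because the $f_i(z)$ are $1/L$ apart. Reorder the maps so that $\ell(1)<\dots<\ell(M)$. Let $\varphi_i:Q\to\R$ be $\beta^{\ell(i)}$ times a continuous lift of the first coordinate of $f_i$.

Let $\psi$ be the 1-periodic tent function of height 1 which is positive exactly on $J_\theta$. If $\psi(\varphi_i(y))>0$, then $f_i(y)\in V_{k,L}$. The function $\psi/2$ has mean $p$ and Lipschitz constant $2^k$. So $w=p-\psi/2$ has mean zero, and both $w$ and $\Psi(t)=\int_0^tw$ are bounded in absolute value by $1/2$. Define $F_0=1$ and
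\begin{equation}\label{eq:rec}
F_i=F_{i-1}\bigl(1-\psi(\varphi_i)/2\bigr)=(1-p)F_{i-1}+F_{i-1}w(\varphi_i).
\end{equation}
We show that the last term has a small average over $Q$.

Fix $i$, and put $N=\beta^{\ell(i)}$. Choose a coordinate direction in which the first coordinate of $f_i$ has derivative $a$ at $z$, with $|a|=a_i(z)\ge1/L$. Restrict all functions to a segment of length $s$ that crosses $Q$ in this direction. Regularity gives $|1-\varphi_i'/(Na)|\le4^{-M}$. For $l<i$ we have $|\varphi_l'|\le2LN/\beta$, so $F_{i-1}$ takes values in $[0,1]$ and has Lipschitz constant at most $2^{k+1}MLN/\beta$. Write
$$w(\varphi_i)=w(\varphi_i)\Bigl(1-\frac{\varphi_i'}{Na}\Bigr)+\frac{(\Psi\circ\varphi_i)'}{Na}$$
and integrate the second part by parts. Using $N\ge\beta$ and $M\le L$,
\begin{align*}
\Bigl|\frac1s\int F_{i-1}w(\varphi_i)\Bigr|
&\le\frac{4^{-M}}2+\frac L{sN}\Bigl(1+\frac{s2^kMLN}\beta\Bigr)\\
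&\le\frac{4^{-M}}2+\frac{(32+2^k)L^3}\beta\ \le\ 4^{-M}.
\end{align*}
By Fubini's theorem, the same bound holds for the average $\E$ over $Q$. By Equation \ref{eq:rec},
$$\E[F_M]\le(1-p)^M+M4^{-M}\le2e^{-pM}.$$
If fewer than $pM$ outputs of $y$ lie in $V_{k,L}$, then $F_M(y)\ge2^{-pM}$. By Markov's inequality, this happens on a fraction at most $2(2/e)^{pM}\le2e^{-pM/4}$ of $Q$.
\end{prf}

\section{Close Returns}\label{sec:returns}

In this section $\delta$ is any map from a subset of $X$ to $X$. We only need it to be smooth near the orbit under consideration.

\begin{dff}
Let $\Gamma\ge1$ be computable and nondecreasing, and let $\Lambda\ge4$ be moderate. A state $x$ is $(\Gamma,\Lambda)$-tame if all $x_i$ are defined and, for all $j\ge1$ and $i\le j$:
\begin{enumerate}
\item $\delta$ is $C^1$ on $B(x_i,1/\Lambda(j))$, and $\|\delta'(y)-\delta'(x_i)\|\le1/j$ on this ball;
\item $\delta'(x_i)$ is invertible, and it and its inverse have norm at most $\Gamma(j)$.
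\end{enumerate}
A set is tame if it is a countable union of sets, each consisting of $(\Gamma,\Lambda)$-tame states for one pair $(\Gamma,\Lambda)$. It is computably tame if all of these $\Lambda$ can be taken computable.
\end{dff}

The second part of the next proposition allows discontinuities and critical points, under conditions of the kind used in \cite{KS86}.

\begin{prp}\label{prp:tame}
\begin{enumerate}
\item Let $\delta:X\to X$ be $C^1$, with $\delta'$ everywhere invertible. If $\delta'$ has a moderate modulus, then $X$ is tame. If $\delta'$ is H\"older continuous, then $X$ is computably tame.
\item Let $Z\subset X$ be closed and nonempty, and let $\delta$ be $C^2$ off $Z$. Suppose there are $C,\alpha>0$ such that $\lambda\{y:\dist(y,Z)\le r\}\le Cr^\alpha$ for all $r$, $\lambda(\delta^{-1}T)\le C\lambda(T)^\alpha$ for all Borel $T$, and $\delta'(y)$, $\delta'(y)^{-1}$, $\delta''(y)$ have norm at most $C\dist(y,Z)^{-C}$. Then some set of full measure is computably tame.
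\end{enumerate}
\end{prp}
\begin{prf}
(1) By compactness, $\Gamma$ can be a constant. A H\"older function has modulus $(bj)^b$ for some integer $b$.

(2) We can assume $C$ and $\alpha$ are rational. Iterating the bound on preimages gives a computable decreasing sequence $r_i>0$ with $\lambda\{x:\dist(x_i,Z)\le r_i\}\le2^{-i}$. Almost every orbit misses the null set $Z$. So by Borel--Cantelli, for a.e.\ $x$ there is an integer $b$ with $\dist(x_i,Z)\ge r_i/b$ for all $i$. For each $b$, the derivative bounds give computable $\Gamma$ and $\Lambda$.
\end{prf}

For the rest of the section, fix $(\Gamma,\Lambda)$ and let
$$A(j)=(\Gamma(2j)+1)^j,\qquad R(j)=A(j)\,\Lambda\bigl(2j^2A(j)\bigr).$$
Then $A$ is computable, $R$ is moderate, and $R(j)\ge4A(j)\ge4j$.

\begin{lmm}\label{lmm:chain}
Let $x$ be $(\Gamma,\Lambda)$-tame, $j\ge1$, and $a,q\le j$. Then $\delta^q$ is $C^1$ on $B(x_a,1/R(j))$, and on this ball $(\delta^q)'$ is within $1/j$ of $(\delta^q)'(x_a)$. This matrix and its inverse have norm at most $A(j)$.
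\end{lmm}
\begin{prf}
Let $b=\Gamma(2j)+1$ and $h=2j^2A(j)$. For $i\le2j$, on $B(x_i,1/\Lambda(h))$ the derivative $\delta'$ is within $1/h$ of $\delta'(x_i)$ and has norm at most $b$. By induction on $t\le j$, $\delta^t$ maps $B(x_a,1/R(j))$ into $B(x_{a+t},b^t/R(j))\subseteq B(x_{a+t},1/\Lambda(h))$. By the chain rule, the two derivatives of $\delta^q$ differ by at most $qb^{q-1}/h\le1/j$. The chain rule also gives the norm bounds.
\end{prf}

\begin{lmm}\label{lmm:regular}
Let $x$ be $(\Gamma,\Lambda)$-tame, $n\ge1$, and $L\ge R(d4^{n+1}A(n))$. If $t_1,\dots,t_M\le n$ and the states $x_{t_i}$ are pairwise at least $1/L$ apart, then $x$ is $L$-regular for $\delta^{t_1},\dots,\delta^{t_M}$.
\end{lmm}
\begin{prf}
Let $h=d4^{n+1}A(n)$, so $L\ge h$. Note that $M\le n+1$. By Lemma \ref{lmm:chain}, $(\delta^{t_i})'(x)$ and its inverse have norm at most $A(n)\le L$. The first row of this matrix times the first column of its inverse is 1, so $a_i(x)\ge1/(dA(n))\ge1/L$. By Lemma \ref{lmm:chain} with $j=h$, on $B(x,1/L)$ the derivative is within $1/h\le4^{-M}a_i(x)$ of its value at $x$.
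\end{prf}

Now fix a computable increasing sequence of integers $M_j\ge j$, and let
$$N(j)=8M_jA(j),\qquad E(j)=12d\,2^jN(j)\,R(4dN(j)).$$
The function $E$ is moderate and strictly increasing, and $E(j)\ge2M_jR(8M_j)$. The next lemma says that, almost surely, two iterates that nearly agree at $x$ also have nearly the same derivative at $x$.

\begin{lmm}\label{lmm:collide}
For $\lambda$-a.e.\ $(\Gamma,\Lambda)$-tame $x$, for all large $j$ and all $a<b\le j$,
$$\|x_b-x_a\|<1/E(j)\quad\text{implies}\quad\|(\delta^b)'(x)-(\delta^a)'(x)\|\le1/N(j).$$
\end{lmm}
\begin{prf}
Fix $a<b\le j$. Write $N=N(j)$, $h=4dN$, and $w=\delta^b-\delta^a$. Cut $X$ into cubes of side $1/R(h)$. Consider a cube containing a $(\Gamma,\Lambda)$-tame state $z$ at which the implication fails. By Lemma \ref{lmm:chain}, $w$ is $C^1$ on the cube, $w'$ is within $2/h=1/(2dN)$ of $w'(z)$, and $\|w'\|\le2A(h)+2\le R(h)$. Some entry of $w'(z)$ exceeds $1/(dN)$ in absolute value, so this entry exceeds $1/(2dN)$ in absolute value on the whole cube.

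Take a segment crossing the cube in the direction given by the column of this entry. Along it, the coordinate of a lift of $w$ given by the row of the entry is monotone, has speed above $1/(2dN)$, and sweeps an interval of length at most 1. It comes within $1/E(j)$ of at most three integers, and does so on a set of length at most $12dN/E(j)=2^{-j}/R(h)$. So $\|w\|<1/E(j)$ on a fraction at most $2^{-j}$ of the cube. Summing over cubes and over at most $j^2$ pairs, the implication fails for $j$ on a set of measure at most $j^22^{-j}$. Apply Borel--Cantelli.
\end{prf}

\begin{lmm}\label{lmm:drift}
Let $F$ be $C^1$ on $B(y,r)$, $r\le1/4$, with $\|F'-I\|\le1/(4M)$ on this ball. Suppose $\rho=\|F(y)-y\|\le r/(2M)$. Then $y,F(y),\dots,F^M(y)$ lie in the ball and are pairwise at least $\rho/2$ apart.
\end{lmm}
\begin{prf}
The ball is isometric to a cube in $\R^d$. Lift $F$ so that $F(y)=y+v$ with $\|v\|=\rho$. The map $z\mapsto F(z)-z$ has Lipschitz constant $1/(4M)$, so on $B(y,2M\rho)$ it is within $\rho/2$ of $v$. By induction, $\|F^i(y)-y\|\le3i\rho/2$ for $i\le M$. Hence for $i<l\le M$, the vector $F^l(y)-F^i(y)$ is within $(l-i)\rho/2$ of $(l-i)v$.
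\end{prf}

Together these give a dichotomy. Either an orbit keeps away from itself, or it repeatedly drifts. In the second case there is no bound on how close the returns are, but a closer return gives a longer drift.

\begin{lmm}\label{lmm:dichotomy}
For $\lambda$-a.e.\ aperiodic $(\Gamma,\Lambda)$-tame $x$, at least one of the following holds.
\begin{enumerate}
\item For all but finitely many pairs $a<b$, $\|x_b-x_a\|\ge1/E(b)$.
\item For infinitely many $j$, there are $0\le a<j$ and $1\le q\le j$ such that the states $x_{a+qi}$, $0\le i<M_j$, are pairwise at least $1/(2E(j+1))$ apart, and $(\delta^{a+qM_j})'(x)$ and its inverse have norm at most $2A(j)$.
\end{enumerate}
\end{lmm}
\begin{prf}
Suppose $x$ satisfies the conclusion of Lemma \ref{lmm:collide} and (1) fails. Take $a<b$, with $b$ as large as we please, such that $\rho=\|x_b-x_a\|<1/E(b)$. By aperiodicity $\rho>0$, so there is $j\ge b$ with
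$$1/E(j+1)\le\rho<1/E(j).$$
Let $q=b-a$, $F=\delta^q$ and $M=M_j$. By the chain rule,
$$F'(x_a)-I=\bigl((\delta^b)'(x)-(\delta^a)'(x)\bigr)\,(\delta^a)'(x)^{-1}.$$
By Lemmas \ref{lmm:collide} and \ref{lmm:chain}, this matrix has norm at most $A(j)/N(j)=1/(8M)$. Let $r=1/R(8M)$. By Lemma \ref{lmm:chain} applied with $8M$ in place of $j$, $\|F'-I\|\le1/(4M)$ on $B(x_a,r)$. Also $\rho<1/E(j)\le r/(2M)$. Lemma \ref{lmm:drift} now gives the separation in (2). It also shows that $(F^M)'(x_a)$ is a product of $M$ matrices, each within $1/(4M)$ of $I$. Such a product and its inverse have norm at most 2. Multiplying by $(\delta^a)'(x)$ gives the last claim.
\end{prf}

\section{Outliers in Dynamics}\label{sec:dyn}

We now prove the main theorem. By Proposition \ref{prp:tame}, it implies the first theorem of the introduction.

\begin{thr}[Outliers in Smooth Dynamics]\label{thr:main}
Let $\mu$ be a computable probability over $X$, and let $S$ be a tame set for a possibly uncomputable map $\delta$. For $\lambda$-a.e.\ aperiodic $x\in S$ and every order $g$, there are infinitely many $i$ with
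$$\D(x_i|\mu)>\log i-g(i).$$
\end{thr}
\begin{prf}
There are countably many orders, so we can fix $g$ and assume that all states of $S$ are $(\Gamma,\Lambda)$-tame for one pair $(\Gamma,\Lambda)$. Choose a computable increasing sequence of even numbers $m_j\ge4j$ with $g(2^{m_j/2})\ge3j$. Apply Section \ref{sec:returns} with $M_j=2^{m_j}$. Let $L_j=\bb(\floor{\log j})$. By Lemma \ref{lmm:moderate}, for all large $j$,
$$L_j\ge\max\bigl\{2E(j+1),\ E(M_j),\ R\bigl(d4^{jM_j+1}A(jM_j)\bigr)\bigr\}.$$
For $0\le a<j$ and $1\le q\le j$, let $\Phi_{j,a,q}$ be the sampling method consisting of the maps $\delta^{a+qi}$, $0\le i<M_j$. All its exponents are below $jM_j$.

We claim that for a.e.\ aperiodic $x\in S$, there are infinitely many $j$ such that $x$ is $L_j$-regular for some $\Phi_{j,a,q}$. In case (2) of Lemma \ref{lmm:dichotomy}, this follows from Lemma \ref{lmm:regular}. In case (1), the finitely many exceptional pairs are at positive distance. So for large $j$ the first $M_j$ states are pairwise at least $1/E(M_j)$ apart, and Lemma \ref{lmm:regular} applies to $\Phi_{j,0,1}$.

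Apply Theorem \ref{thr:samp} to each $\Phi_{j,a,q}$, with $L=L_j$ and $k=m_j-j$. For a given large $j$, the exceptional sets have total measure at most $2j^2\exp(-2^{j-4})$, which is summable. Also
$$\K(k,L_j)\le\K(j)+\K(L_j)+O(1)\le3\log j+O(1).$$
So by Borel--Cantelli, for a.e.\ aperiodic $x\in S$ there are infinitely many $j$ for which at least $2^{j-2}$ times $i<jM_j$ have
$$\D(x_i|\mu)>m_j-j-3\log j-O(1)\ge m_j-2j.$$
Consider such a time $i\ge1$. If $i\le2^{m_j/2}$, then $\log i\le m_j/2\le m_j-2j$. Otherwise $g(i)\ge3j$, and $\log i-g(i)\le m_j+\log j-3j\le m_j-2j$. In both cases $\D(x_i|\mu)>\log i-g(i)$. Since $2^{j-2}$ is unbounded, there are infinitely many such $i$.
\end{prf}

\begin{cor}[Volume Preserving Dynamics]\label{cor:volume}
Let $\delta:X\to X$ be a Borel map that preserves $\lambda$. For $\lambda$-a.e.\ $x$, $\D(x_i|\lambda)-\log i\to-\infty$. For $\lambda$-a.e.\ aperiodic $x$ in a tame set, $\limsup_i\D(x_i|\lambda)/\log i=1$.
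\end{cor}
\begin{prf}
For each integer $b\ge1$, invariance gives $\sum_{i\ge1}\lambda\{x:\tb_\lambda(x_i)>i/b\}\le b\int\tb_\lambda\,d\lambda\le b$. Borel--Cantelli gives the first claim. The second follows from Theorem \ref{thr:main} with an order $g(i)=o(\log i)$.
\end{prf}

We next give conditions under which outliers occur at all time scales. A state $x$ is \emph{separated} if there is a computable $e$ with $\|x_b-x_a\|\ge1/e(b)$ for all $a<b$. It is \emph{sensitive} if there is an order $g$ with
$$\|(\delta^i)'(x)\|+\|(\delta^i)'(x)^{-1}\|\ge g(i)\quad\text{for all }i.$$
For example, $x$ is sensitive if $\lim_i\frac1i\log\|(\delta^i)'(x)\|$ exists and is nonzero, if the derivative grows linearly, or if $\delta$ uniformly contracts volume along the orbit.

\begin{thr}\label{thr:count}
Let $\mu$ be a computable probability over $X$, and let $S$ be a tame set for $\delta$. For $\lambda$-a.e.\ aperiodic $x\in S$ that is separated or sensitive, there is $s_x\in\N$ such that for all $n<m$, at least $2^n$ of the first $2^m$ states have
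$$\D(x_i|\mu)>m-n-4\log m-s_x.$$
\end{thr}
\begin{prf}
We first reduce to the case that all states under consideration are $(\Gamma,\Lambda)$-tame for one pair, and that one moderate function $e$ satisfies
\begin{equation}\label{eq:sep}
\|x_b-x_a\|\ge1/e(b)\quad\text{for all }a<b.
\end{equation}
For separated states this holds because there are countably many computable functions. For states that are sensitive with a given order $g$, choose $M_j$ in Section \ref{sec:returns} with $g(M_j)>4A(j)$. This rules out case (2) of Lemma \ref{lmm:dichotomy}. So almost all of these aperiodic states are in case (1), and satisfy Equation \ref{eq:sep} with $e$ one of the countably many integer multiples of $E$. Note that $e$ is computable if $\Lambda$ is.

Let $L_m=\bb(\floor{\log m})$. By Lemmas \ref{lmm:moderate} and \ref{lmm:regular}, for all large $m$ each of these states is $L_m$-regular for the maps $\delta^i$, $0\le i<2^m$. Apply Theorem \ref{thr:samp} for every $k$ with $1\le k\le m-\ceil{\log m}-4$. The exceptional sets have total measure at most $2m\exp(-m)$, and $\K(k,L_m)\le3\log m+O(1)$. So almost surely, for all large $m$ and all such $k$, at least $2^{m-k-2}$ of the first $2^m$ states have deficiency above $k-3\log m-O(1)$.

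Given $n$, take $k=m-n-\ceil{\log m}-4$. If $k\ge1$, this gives the theorem. If $k<1$, or if $m$ is one of the finitely many remaining values, then $m-n-4\log m$ is bounded above. Since $\D$ is bounded below, all $2^m$ states qualify once $s_x$ is large enough.
\end{prf}

For volume preserving maps we also obtain the frequency that \cite{Ep22a} proves for ergodic systems with a computable nonatomic invariant measure, without assuming ergodicity.

\begin{cor}\label{cor:freq}
Let $\mu$ be a computable probability over $X$, let $\delta:X\to X$ be a Borel map that preserves $\lambda$, and let $S$ be computably tame. For $\lambda$-a.e.\ aperiodic $x\in S$ that is separated or sensitive, there is $c_x>0$ such that for all $n$, the limiting frequency of times $i$ with $\D(x_i|\mu)>n$ is at least $c_x2^{-n-\K(n)}$.
\end{cor}
\begin{prf}
As in the previous proof, we can assume that all states of $S$ are $(\Gamma,\Lambda)$-tame and satisfy Equation \ref{eq:sep}, with $\Lambda$ and $e$ computable. Let $\hat S\supseteq S$ be a Borel set with $\lambda(\hat S)=\lambda(S)$, so that $\lambda(\hat S\cap T)=\lambda(S\cap T)$ for all Borel $T$. Let $M=k2^{k+4}$. By Lemma \ref{lmm:regular}, every $x\in S$ is $L$-regular for the maps $\delta^i$, $i<M$, with $L$ computable from $k$. So by Theorem \ref{thr:samp} there is a constant $c$ with the following property. Let $G_k=\{y:\D(y|\mu)>k-\K(k)-c\}$, and let $T_k$ be the set of states that visit $G_k$ fewer than $4k$ times in their first $M$ steps. Then $\lambda(\hat S\cap T_k)\le2\exp(-k)$.

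By Birkhoff's theorem, a.e.\ $x\in\hat S$ visits $\hat S$ with some frequency $\gamma>0$. The frequency $\gamma_k$ of its visits to $\hat S\cap T_k$ has integral at most $2\exp(-k)$, so $\gamma_k\to0$ almost surely. Each visit to $\hat S\setminus T_k$ starts a window of length $M$ with at least $4k$ visits to $G_k$, and each time lies in at most $M$ windows. So for large $k$, the frequency of $G_k$ is at least $(\gamma-\gamma_k)4k/M\ge\gamma2^{-k-3}$.

Take $k=n+\K(n)+b$. Since $\K(k)\le\K(n)+\K(b)+O(1)$, for a large constant $b$ all states of $G_k$ have deficiency above $n$. This proves the bound for large $n$, and monotonicity gives it for the rest.
\end{prf}

When $\mu=\lambda$, this frequency is optimal on average. The numbers $2^n\lambda\{y:\D(y|\lambda)>n\}$ are lower semicomputable and summable, so they are $O(2^{-\K(n)})$. Finally, the extra hypothesis of Theorem \ref{thr:count} cannot be dropped, even for rotations.

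\begin{prp}\label{prp:liouville}
For every nondecreasing unbounded $v:\N\to\N$ there is a rotation $\delta(x)=x+\theta$, with all states aperiodic, such that for $\lambda$-a.e.\ $x$ there are infinitely many $M$ with $\max_{i<M}\D(x_i|\lambda)\le v(M)$.
\end{prp}
\begin{prf}
Let $P_n=\{y:\D(y|\lambda)\le n\}$, so $\lambda(P_n)\ge1-2^{-n}$. Let $\Theta_j$ be the set of $\theta$ for which some $M>j$ has $\lambda\bigl(\bigcap_{i<M}(P_{v(M)}-i\theta)\bigr)>1-2^{-j}$. This set is open, because translation is continuous in $L^1$. If $q\theta=0$ for some $q\ge1$, the intersection has measure at least $1-q2^{-v(M)}$, so $\Theta_j$ contains all rational points. By Baire's theorem, $\bigcap_j\Theta_j$ contains a point $\theta$ that is not rational. Apply Borel--Cantelli.
\end{prf}

\section{Dynamics Without Outliers}\label{sec:rough}

This section shows that the bound on the modulus cannot be weakened. We rotate small balls that are almost free of outliers, then much smaller balls inside them, and so on. A rotation by a small angle is a small $C^1$ perturbation, however small the ball. Locating the balls takes few bits of information, which keeps their radii above the busy beaver scale. Balls in this section are Euclidean, with radius less than $1/4$.

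\begin{thr}\label{thr:rough}
Let $d\ge2$ and $n\ge2$, and let $u$ be positive, nondecreasing and not moderate. There is $\delta\in\mathcal C_u$ for which the aperiodic states $x$ with $\sup_i\D(x_i|\lambda)\le n$ have measure at least $1-2^{1-n}$.
\end{thr}
\begin{prf}
There is a computable $f$, which we can take nondecreasing, with $u(f(m))>\bb(m)$ for infinitely many $m$. Call these $m$ critical. Let $P=\{y:\D(y|\lambda)\le n\}$ and $\tau=1-2^{1-n}$. Then $\lambda(P)>\tau$, and $X\setminus P$ is the union of a computable sequence of closed boxes.

We construct $\lambda$-preserving $C^\infty$ diffeomorphisms $\delta_j$, integers $Q_j$, and effectively open $\delta_j$-invariant sets $W_j$, with two properties.
\begin{enumerate}
\item[(a)] On $W_j$, the map $\delta_j$ is computable and locally a Euclidean isometry, and every point has least period $Q_j$.
\item[(b)] The points of $W_j$ whose $\delta_j$-orbit lies in $P$ have measure greater than $\tau$.
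\end{enumerate}
Start with $\delta_0$ the identity, $Q_0=1$ and $W_0=X$. At stage $j$, choose a rational $\kappa\in(0,1)$ such that the measure in (b) exceeds $\tau+(d+1)\kappa$. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals 1 on $[0,1-\kappa]$ and 0 near 1. Let $m\ge2$ be a large critical number, to be fixed at the end of the stage. Put $q=m^2$ and $Q_{j+1}=qQ_j$. Constants in $O(\cdot)$ may depend on $\kappa$, $\chi$ and the earlier stages, but not on $m$.

\medskip\noindent\emph{Choosing the balls.} Let $\gamma=\kappa/Q_{j+1}$, and let $z$ be the largest integer with $z\gamma<\lambda(X\setminus P)$. Enumerate the closed boxes of $X\setminus P$ until their union has measure greater than $z\gamma$, and let $U$ be the complement of this union. Then $U$ is open, $U\supseteq P$, and
\begin{equation}\label{eq:U}
\lambda(U\setminus P)\le\kappa/Q_{j+1}.
\end{equation}
The set $U$ is computed from $m$ and $z=O(m^2)$, so it has complexity $O(\log m)$. Let $W$ be the set of points of $W_j$ whose $\delta_j$-orbit lies in $U$. It is invariant, it is effectively open given $U$, and $\lambda(W)>\tau+(d+1)\kappa$.

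We claim there are finitely many closed balls in $W$, with rational centers and radii, whose images under $\delta_j^i$, $0\le i<Q_j$, are pairwise disjoint and have total measure greater than $\tau+(d+1)\kappa$. By (a), $W$ is covered by open balls $B_1,B_2,\dots$, each with closure in $W$ and with $Q_j$ disjoint images. Remove from each $B_l$ all images of the closures of $B_1,\dots,B_{l-1}$, and take the union of what remains. This is an open set whose $Q_j$ images are disjoint and cover $W$ up to a null set. Vitali's covering theorem, applied to this open set, proves the claim.

By (a), the images of a ball in $W$ are balls of the same radius with computable centers. So the conditions of the claim are semidecidable given $U$, and we take the first family found by a search. Its least radius $r$ then has complexity $O(\log m)$. Call the balls of this family the \emph{base balls}, and call these together with their images the \emph{balls of stage $j$}. Let $C_j\subseteq W_j\cap U$ be the union of the balls of stage $j$. The map $\delta_j$ permutes these balls in cycles of length $Q_j$, each cycle containing one base ball.

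\medskip\noindent\emph{Rotating the balls.} Define $\sigma_j$ to be the identity outside the base balls. In a base ball of radius $\rho$, let it rotate each concentric sphere of radius $t\rho$ by the angle $2\pi\chi(t)/q$, in the plane of the first two coordinates. This is a $\lambda$-preserving $C^\infty$ diffeomorphism. Let $\delta_{j+1}=\delta_j\circ\sigma_j$.

To form $W_{j+1}$, shrink each ball of stage $j$ about its center by the factor $1-\kappa$, take interiors, and remove the axes of rotation, which have codimension two, together with their images in the other balls. The map $\delta_{j+1}$ permutes the shrunken balls by computable isometries, and its return map to a shrunken base ball is the rotation by $2\pi/q$. So $W_{j+1}$ is effectively open and invariant, and (a) holds with $Q_{j+1}$. Moreover $\lambda(W_{j+1})\ge\lambda(C_j)-d\kappa>\tau+\kappa$. Since $W_{j+1}\subseteq U$, Equation \ref{eq:U} shows that the points of $W_{j+1}$ whose $\delta_{j+1}$-orbit leaves $P$ have measure at most $Q_{j+1}\lambda(U\setminus P)\le\kappa$. So (b) holds.

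On a base ball, $\delta_j$ is an isometry, $\sigma_j$ is $O(1/q)$-close to the identity in $C^1$, and the second derivatives of $\sigma_j$ are $O(1/r)$. Hence the $C^1$ distance from $\delta_{j+1}$ to $\delta_j$ is $O(1/m^2)$. Also, $\delta_{j+1}'$ has a Lipschitz constant that is $O(1/r)$, so twice this constant is at most some integer of complexity $O(\log m)$. For large $m$, such an integer is at most $\bb(m)<u(f(m))$. We can therefore fix a critical $m=m_j$, with $m_j\ge2m_{j-1}$ if $j\ge1$, such that
\begin{equation}\label{eq:stage}
\|\delta_{j+1}-\delta_j\|,\ \|\delta_{j+1}'-\delta_j'\|\le\frac1{8m_j},\qquad\mathrm{Lip}(\delta_{j+1}')\le\frac{u(f(m_j))}2.
\end{equation}
This ends the stage.

\medskip\noindent\emph{The limit.} By Equation \ref{eq:stage}, the $\delta_j$ converge in $C^1$ to a map $\delta$ within $1/4$ of the identity in $C^1$. It lifts to the identity plus a periodic contraction, so it is a diffeomorphism. Its Jacobian determinant is 1, so it preserves $\lambda$.

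Given $i\ge1$, let $j$ be least with $m_j>i$. Then $\|\delta'-\delta_j'\|\le1/(4i)$ everywhere. Also $\mathrm{Lip}(\delta_j')\le u(f(i))/2$, since either $j=0$ or $m_{j-1}\le i$. So $\|x-y\|\le1/(i\,u(f(i)))$ implies $\|\delta'(x)-\delta'(y)\|\le1/i$. Thus $\delta\in\mathcal C_u$.

The compact sets $C_j$ decrease, because $C_{j+1}\subseteq W_{j+1}\subseteq C_j$. Their intersection $C$ has $\lambda(C)\ge\tau$, and $\lambda(C\setminus P)=0$ by Equation \ref{eq:U}. Every $\sigma_l$ with $l\ge j$ maps each ball of stage $j$ onto itself. So $\delta$ maps each such ball into the next ball of its cycle. It follows that $\delta(C)\subseteq C$, and that every orbit in $C$ has at least $Q_j$ points. As $Q_j\to\infty$, all states of $C$ are aperiodic. Since $\delta$ preserves $\lambda$, almost every orbit in $C$ avoids the null set $C\setminus P$.
\end{prf}

\begin{cor}[Busy Beaver Threshold]\label{cor:threshold}
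For $d\ge2$ and positive nondecreasing $u$, the following are equivalent.
\begin{enumerate}
\item The function $u$ is moderate.
\item For all $\delta\in\mathcal C_u$ and $\lambda$-a.e.\ aperiodic $x$, $\limsup_i\D(x_i|\lambda)/\log i=1$.
\item For all $\delta\in\mathcal C_u$ and $\lambda$-a.e.\ aperiodic $x$, $\sup_i\D(x_i|\lambda)=\infty$.
\end{enumerate}
\end{cor}
If $u$ is moderate, then so is $j\,u(f(j))$, by Lemma \ref{lmm:moderate}. So (1) implies (2) by Proposition \ref{prp:tame} and Corollary \ref{cor:volume}. Clearly (2) implies (3), and (3) implies (1) by Theorem \ref{thr:rough}. Together with the measure bound of Theorem \ref{thr:rough}, this is the second theorem of the introduction.

\section{Independence Postulate}\label{sec:ip}

Levin's mutual information between infinite sequences \cite{Le74} is
$$\I(\alpha:\beta)=\log\sum_{a,b}2^{\K(a)+\K(b)-\K(a,b)-\K(a|\alpha)-\K(b|\beta)},$$
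where $a,b$ range over finite strings. The Independence Postulate \cite{Le84,Le13} implies that $\I(\alpha:\ch)<\infty$ for any sequence $\alpha$ that can be located in the physical world. The following fact connects it to our threshold.

\begin{prp}\label{prp:ip}
If $\I(\alpha:\ch)<\infty$, then every nondecreasing $u:\N\to\N$ computable from $\alpha$ is moderate.
\end{prp}
\begin{prf}
There is a constant $c$ such that every halting program of length at most $j-c$ runs for at most $\bb(j)$ steps, since the running time is computable from the program. Suppose $f$ is computable and $u(f(j))>\bb(j)$ for infinitely many $j$. For such $j$, the number $z=\bb(j-c)+1$ can be computed from $j$ and $\alpha$, and also from $j$ and $\ch$. Moreover $\K(z)>j-c$. The term $a=b=z$ gives $\I(\alpha:\ch)\ge j-O(\log j)$. So $\I(\alpha:\ch)=\infty$.
\end{prf}

So for a $C^1$ local diffeomorphism of the torus, it is enough to apply the postulate to a modulus of the derivative. Nothing else about the law of motion matters. Conversely, the diffeomorphisms of Theorem \ref{thr:rough} have no moderate modulus, so every modulus of their derivative has infinite information with $\ch$.

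When the derivative is H\"older, the postulate is not needed at all. For example, let $\theta$ be the real with binary expansion $\ch$, and let $\delta(y,z)=(y+z,z+\theta)$ on the two dimensional torus. Any encoding of this map computes $\ch$, so the information hypothesis of \cite{Ep22b} fails. However, the map preserves $\lambda$, the torus is computably tame, and every state is aperiodic and sensitive. Hence Theorems \ref{thr:main} and \ref{thr:count} and Corollaries \ref{cor:volume} and \ref{cor:freq} all apply.

\section{Discussion}

G\'acs's fine grained entropy \cite{Ga94} is the negative of the deficiency relative to phase space volume. Corollary \ref{cor:volume} applies to the time one map of any smooth volume preserving flow on the torus. Along almost every aperiodic orbit of this map, the deepest dips in entropy have size $(1+o(1))\log i$ at time $i$, whatever real constants appear in the equations of motion.

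Theorem \ref{thr:main} also has a consequence that does not mention algorithms. For every $\epsilon>0$ there is one compact set $P\subset X$ of measure greater than $1-\epsilon$ such that, for every $C^{1+\alpha}$ local diffeomorphism, almost every point whose forward orbit stays in $P$ has a finite orbit. One can take $P=\{y:\D(y|\lambda)\le n\}$ for a large $n$.

Several questions remain. We have not treated singular starting distributions or infinite dimensional state spaces, such as those of fluid dynamics. We also do not know whether ``almost every'' can be replaced by ``every'' for $C^\infty$ diffeomorphisms of the torus. Orbits near a linear sink are geometric progressions, so a positive answer would include the geometric case of the Erd\H os similarity problem, which was settled only recently (see \cite{IY26}).

\end{document}
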